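\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\reg}{\mathcal{R}}
\DeclareMathOperator{\conv}{conv}

\title{Approximate Equilibria in Lipschitz Games:\\ Faster Algorithms and Query Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$-player games in which each strategy space is the convex hull of $n$ vectors of $L_p$ norm at most $\gamma$, where $2\le p<\infty$, and the payoffs are $\lambda$-Lipschitz in the $L_p$ norm. Let $\kappa=\lambda\gamma/\eps\ge1$. Deligkas, Fearnley and Spirakis gave a bound of $n^{O(M^2p\kappa^2)}$ on the time needed to find an $\eps$-equilibrium or rule out an exact one. We first lower the exponent to $O(M^{1+2/p}p\kappa^2)$. Our main result applies when each payoff is concave, or just quasi-concave, in the player's own strategy. For these games and every fixed $p$, a randomized algorithm finds an $\eps$-equilibrium in expected time $M^{O(M)}n^{O(M\kappa^2)}$, so the exponent is linear in the number of players when $M\le n$. A deterministic version loses a factor $\log M$ in the exponent. Finally, we prove lower bounds for randomized algorithms with query access to the payoffs. For sufficiently large $\kappa$ and $n$, they show that the first exponent is optimal up to an absolute constant, and that the second is optimal up to a constant depending only on $p$.
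\end{abstract}

\section{Introduction}

Finding a Nash equilibrium is $\mathtt{PPAD}$-hard even with two players~\cite{DGP,CDT}. Much of the algorithmic theory therefore concerns $\eps$-equilibria, in which nobody gains more than $\eps$ by deviating. For bimatrix games with payoffs in $[0,1]$, the error attainable in polynomial time has dropped from about $0.3393$~\cite{TS} to about $1/3$~\cite{DFM}, and recently to about $0.31$~\cite{LL}. Every constant error can be reached in quasi-polynomial time by searching through strategies of small support~\cite{LMM}. For small errors, quasi-polynomial time is necessary under the exponential time hypothesis for $\mathtt{PPAD}$~\cite{Rub}.

Many models call for a continuum of actions and payoffs that are not multilinear. The standard setting is that of Rosen's concave games~\cite{Rosen}, where strategy spaces are compact and convex and each payoff is concave in its owner's strategy. With continuous payoffs, even quasi-concavity guarantees an equilibrium~\cite{Debreu}. Computing an equilibrium of a concave game to high precision is $\mathtt{PPAD}$-complete~\cite{PVZ}.

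Deligkas, Fearnley and Spirakis~\cite{DFS} brought the small-support method to such games. In their \emph{$\lambda_p$-Lipschitz games}, each of $M$ players picks a point in the convex hull of $n$ vectors of $L_p$ norm at most $\gamma$, and the payoffs are $\lambda$-Lipschitz. Write $\kappa=\lambda\gamma/\eps$. Their algorithm enumerates the sparse profiles supplied by the approximate Carath\'eodory theorem~\cite{Barman}. It returns an $\eps$-equilibrium or certifies that there is no exact one, with a stated running time\footnote{This is Theorem~3.7 of the arXiv version. The existence result behind it, Theorem~3.4, uses support size $16M^2p\kappa^2$, which would put $M^3$ in the exponent. We compare with the stronger, stated bound.} of
\[
n^{O(M^2p\kappa^2)}.
\]
We know of no later improvement for this class of games, or for its concave members. In the same framework, an approximate best response for one player costs $n^{O(p\kappa^2)}$. One factor of $M$ in the exponent comes from searching over $M$ strategies. The other is spent on making each strategy so precise that the errors of all the players together remain small. This paper asks how much of the second factor is needed.

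Lipschitz conditions have also been studied in games with finitely many actions. Azrieli and Shmaya~\cite{AS} used concentration of measure to obtain pure approximate equilibria when each player has little influence on the others. Goldberg and Katzman~\cite{GK1,GK2} studied the query and computational complexity of finding them. In our games a single opponent may have a large influence, so those results do not apply.

\subsection{Our contribution}

The table lists the exponent of $n$ for fixed $p$ and $M\le n$. The lower bounds count payoff queries, allow randomization, and assume that $\kappa$ exceeds an absolute constant and that $n\ge(Mp\kappa^2)^2$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Games & Earlier bound~\cite{DFS} & Upper bound & Lower bound\\
\hline
All Lipschitz games & $O(M^2\kappa^2)$ & $O(M^{1+2/p}\kappa^2)$ & $\Omega(M^{1+2/p}\kappa^2)$\\
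Concave or quasi-concave & $O(M^2\kappa^2)$ & $O(M\kappa^2)$, randomized & $\Omega(M\kappa^2)$\\
\hline
\end{tabular}
\end{center}

\paragraph{Lipschitz games.}
A sharper analysis of the algorithm of~\cite{DFS} gives time $n^{O(M^{1+2/p}p\kappa^2)}$ (Theorem~\ref{thm:general}). This step is short, and for $p=2$ it only recovers the stated bound. Our first lower bound shows that, with black-box payoffs, any further gain has to use some additional structure.

\paragraph{Quasi-concave games.}
Our main result is that quasi-concavity removes the second factor of $M$ altogether. We find an $\eps$-equilibrium in expected time
\[
M^{O(M)}\,n^{O(C_pM\kappa^2)},\qquad C_p=p^{O(\log p)},
\]
and deterministically in time $n^{O(C_p\kappa^2M\log M)}$ (Theorem~\ref{thm:main}). Combined with the general algorithm, this gives the exponent $O(M^{1+o(1)}p\kappa^2)$ for all $p$ simultaneously (Corollary~\ref{cor:uniform}).

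The proof does not round an exact equilibrium. Instead, we approximate each strategy space by the continuous image of a Euclidean space of dimension $O(C_p\kappa^2\log n)$, and take a fixed point \emph{after} this approximation. The players then already respond to each other's approximation errors, so these errors do not accumulate. Gaussian concentration shows that a set of substantial volume near a suitable fixed point consists of approximate equilibria, and random sampling finds one.

Several ingredients have earlier sources. The use of concentration follows the idea of~\cite{AS}. For $p=2$, the low-dimensional approximation is essentially that of Cohen, DeVore, Petrova and Wojtaszczyk~\cite{CDPW}. For $p>2$ we build it with Mazur maps, adapting a double recursion that Krauthgamer, Petruschka and Sapir~\cite{KPS} used for metric decompositions; see also~\cite{BG,NR}.

\paragraph{Lower bounds.}
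In the parameter range given above, Lipschitz games that have an exact equilibrium require $n^{\Omega(M^{1+2/p}p\kappa^2)}$ queries, and concave ones require $n^{\Omega(Mp\kappa^2)}$ queries (Theorems~\ref{thm:lbgeneral} and~\ref{thm:lbconcave}). The first proof plants an equilibrium in a game that has no approximate one. The second adapts the hidden-path technique of Hirsch, Papadimitriou and Vavasis~\cite{HPV}, as applied to games by Babichenko~\cite{Bab} and Rubinstein~\cite{Rub}.

\section{Preliminaries}

We write $[M]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. Throughout, $M,n\ge2$ and $2\le p<\infty$. From here on, all constants hidden by asymptotic notation are absolute.

\paragraph{$\lambda_p$-Lipschitz games.}
We use the model of~\cite{DFS}. The strategy space $S_i$ of player $i\in[M]$ is the convex hull of $n$ given vectors in $\R^d$, each of $L_p$ norm at most $\gamma$. A profile $\bx=(x_1,\dots,x_M)$ is a vector in $\R^{Md}$, so $\|\bx\|_p^p=\sum_i\|x_i\|_p^p$. Each utility satisfies
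\[
|T_i(\bx)-T_i(\bx')|\le\lambda\|\bx-\bx'\|_p .
\]
The game is \emph{concave} if every function $T_i(\cdot,\bx_{-i})$ is concave. It is \emph{quasi-concave} if all these functions have convex superlevel sets.

We set $\kappa=\max\{1,\lambda\gamma/\eps\}$. After rescaling strategies and utilities, and decreasing $\eps$ if necessary, we may assume in all proofs that $\lambda=\gamma=1$ and $\eps=1/\kappa$.

\paragraph{Solution concepts.}
The maximum regret at $\bx$ is
\[
\reg(\bx)=\max_{i\in[M]}\ \max_{a\in S_i}\ \big(T_i(a,\bx_{-i})-T_i(\bx)\big).
\]
A profile is an \emph{$\eps$-equilibrium} if $\reg(\bx)\le\eps$, and an \emph{exact equilibrium} if $\reg(\bx)=0$. Under our normalization, $\reg$ is $2$-Lipschitz in the $L_p$ norm.

\paragraph{Model of computation.}
A \emph{query} returns the utilities of a profile. Queries, arithmetic on real numbers (including powers), and draws of uniform random reals have unit cost. Running times omit factors polynomial in $d$. Convex programs are solved only approximately, and we account for the resulting errors.

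\paragraph{Nets.}
A point of $S=\conv\{y_1,\dots,y_n\}$ is \emph{$k$-uniform} if it is the average of $k$ of the $y_j$, with repetitions allowed.

\begin{theorem}[Maurey; see Barman~\cite{Barman}]\label{thm:barman}
If $\|y_j\|_p\le1$ for all $j$ and $k\ge4p/\delta^2$, then every point of $S$ is within $L_p$ distance $\delta$ of a $k$-uniform point.
\end{theorem}

Let $\net(S,\delta)$ be the set of $k$-uniform points for $k=\lceil4p/\delta^2\rceil$. It has at most $n^k$ elements.

The Euclidean unit ball of $\R^D$ has volume at most $(2\pi e/D)^{D/2}$. Given a finite $Z\subset\R^D$ and $0<\theta\le1$, tile $\R^D$ by cubes of side $2\theta/\sqrt D$. Let $Z[\theta]$ consist of the centres of the cubes that meet the closed $1$-neighbourhood of $Z$. Every point of that neighbourhood is within $\theta$ of $Z[\theta]$. These cubes lie within distance $3$ of $Z$, so comparing volumes gives
\begin{equation}\label{eq:grid}
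|Z[\theta]|\le|Z|\,(7/\theta)^D .
\end{equation}
The set $Z[\theta]$ can be listed in time polynomial in this bound.

\section{Approximate equilibria in general Lipschitz games}

As in~\cite{DFS}, we estimate regret by trying only sparse deviations. Let
\[
\reg_r(\bx)=\max_{i\in[M]}\ \max_{a\in\net(S_i,r)}\ \big(T_i(a,\bx_{-i})-T_i(\bx)\big).
\]
For $r\le1$ this takes time $Mn^{O(p/r^2)}$ to compute, and Theorem~\ref{thm:barman} gives
\begin{equation}\label{eq:test}
\reg(\bx)-r\le\reg_r(\bx)\le\reg(\bx).
\end{equation}
The next algorithm is theirs with a coarser net. The saving comes from adding the players' errors in the $L_p$ norm instead of using the triangle inequality.

\begin{tcolorbox}[title=Algorithm 1. Search over sparse profiles]
\begin{enumerate}
\item Set $r=\eps/3$.
\item For each $\bx\in\prod_i\net(S_i,rM^{-1/p})$, return $\bx$ if $\reg_r(\bx)\le2r$.
\item If no profile passes, report that the game has no exact equilibrium.
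\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:general}
On every $\lambda_p$-Lipschitz game, Algorithm~1 runs in time $n^{O(M^{1+2/p}p\kappa^2)}$. It either returns an $\eps$-equilibrium or correctly reports that no exact equilibrium exists.
\end{theorem}

\begin{proof}
By~\eqref{eq:test}, a returned profile has regret at most $3r$. If $\bx^*$ is an exact equilibrium, some candidate satisfies $\|x_i-x_i^*\|_p\le rM^{-1/p}$ for all $i$. Then $\|\bx-\bx^*\|_p\le r$, so $\reg(\bx)\le2r$ and the candidate passes. There are at most $n^{Mk}$ candidates, where $k=\lceil36pM^{2/p}\kappa^2\rceil$.
\end{proof}

\section{A faster algorithm for quasi-concave games}

This section proves the main result. We first construct a low-dimensional description of a single strategy space, without reference to the utilities. We then show that random descriptions yield an approximate equilibrium with good enough probability.

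\subsection{Encoding a strategy space}

Let $S$ be the convex hull of $n$ given points in the $L_p$ unit ball.

\begin{definition}\label{def:code}
An \emph{$r$-code} for $S$, of dimension $D\ge1$, consists of a continuous \emph{encoder} $E:S\to\R^D$, a \emph{decoder} $\Psi:\R^D\to S$, and a finite set $Z\subset\R^D$, such that for all $x\in S$ and $z,z'\in\R^D$:
\begin{enumerate}
\item[(C1)] $\|\Psi(E(x))-x\|_p\le r$;
\item[(C2)] $\|\Psi(z)-\Psi(z')\|_p\le r\,\|z-z'\|_2^{2/p}$;
\item[(C3)] $E(x)$ is within Euclidean distance $1$ of $Z$.
\end{enumerate}
\end{definition}

The exponent $2/p$ is chosen so that (C2), raised to the power $p$, can be summed over the players without loss. The algorithms need only $Z$ and $\Psi$. The encoder appears only in the analysis and is never computed.

Our decoders are specified by finite tables. The next lemma is an approximate extension theorem in the tradition of Kirszbraun~\cite{Kir} and Minty~\cite{Minty}. A related explicit formula for Hilbert spaces appears in~\cite{ALM}.

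\begin{lemma}\label{lem:table}
Let $E:S\to\R^D$ be continuous and let $\eta>0$. Suppose that a finite \emph{table} $P\subset\R^D\times S$ satisfies:
\begin{enumerate}
\item[(P1)] $\|x-x'\|_p\le\eta\big(1+\|w-w'\|_2^{2/p}\big)$ for all $(w,x),(w',x')\in P$;
\item[(P2)] for each $x^*\in S$ there is $(w,x)\in P$ with $\|E(x^*)-w\|_2\le1$ and $\|x^*-x\|_p\le\eta$.
\end{enumerate}
Then $E$ is the encoder of a $7\eta$-code in which $Z$ is the set of first components of $P$. The decoder is given by a convex program determined by $S$, $P$ and $\eta$.
\end{lemma}

\begin{proof}
For $z\in\R^D$, define on $S\times\R^D$ the function
\[
F_z(c,\zeta)=2\|\zeta-z\|_2^2+\max_{(w,x)\in P}\left\{\Big\|\frac{c-x}{2\eta}\Big\|_p^p-\|\zeta-w\|_2^2\right\}.
\]
It is a maximum of functions of the form $\|(c-x)/(2\eta)\|_p^p+\|\zeta\|_2^2+(\text{affine in }\zeta)$. Hence it is convex and attains its minimum. Clarkson's inequality states that
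\[
\Big\|\frac{u+v}2\Big\|_p^p+\Big\|\frac{u-v}2\Big\|_p^p\le\frac{\|u\|_p^p+\|v\|_p^p}2 .
\]
So the value of $F_z$ at the midpoint of $(c,\zeta)$ and $(c',\zeta')$ is below the average of its two values by at least
\[
\Delta=\Big\|\frac{c-c'}{4\eta}\Big\|_p^p+\frac14\|\zeta-\zeta'\|_2^2 .
\]
If $(c,\zeta)$ is a minimizer, it follows that
\begin{equation}\label{eq:growth}
F_z(c',\zeta')\ge F_z(c,\zeta)+2\Delta\qquad\text{for all }(c',\zeta').
\end{equation}
In particular the minimizer is unique, and we set $\Psi(z)=c$.

Now let $(c',\zeta')$ minimize $F_{z'}$. Adding~\eqref{eq:growth} to the corresponding inequality for $z'$ gives $4\langle\zeta-\zeta',z-z'\rangle\ge4\Delta$. Therefore
\[
\Big\|\frac{c-c'}{4\eta}\Big\|_p^p\le\langle\zeta-\zeta',z-z'\rangle-\frac14\|\zeta-\zeta'\|_2^2\le\|z-z'\|_2^2,
\]
which is (C2) with constant $4\eta$.

By (P1), any two table entries satisfy $\|(x-x')/(2\eta)\|_p^p\le1+\|w-w'\|_2^2$. Thus $F_w(x,w)\le1$ for $(w,x)\in P$. On the other hand, $F_w(c,\zeta)\ge\|(c-x)/(2\eta)\|_p^p$ everywhere. Hence $\|\Psi(w)-x\|_p\le2\eta$. Taking the entry supplied by (P2), we obtain
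\[
\|\Psi(E(x^*))-x^*\|_p\le4\eta+2\eta+\eta .
\]
This proves (C1), and (C3) is part of (P2).
\end{proof}

By~\eqref{eq:growth}, minimizing $F_z$ to within $(\delta/(4\eta))^p$ gives a point of $S$ within $\delta$ of $\Psi(z)$. Writing $c$ as a convex combination of the $n$ given points, the ellipsoid method does this in time polynomial in $|P|$, $D$, $n$, $p$, $\log(1/\delta)$ and the logarithm of the magnitude of the data.

We construct tables by induction, starting from the Euclidean case, where we follow~\cite{CDPW}.

\begin{lemma}\label{lem:base}
If $p=2$ and $0<r\le1$, then $S$ has an $r$-code with $D$ and $\ln|P|$ both $O(r^{-2}\ln n)$. Its table can be built deterministically in time $n^{O(1/r^2)}$.
\end{lemma}

\begin{proof}
Let $\eta=r/7$ and $X=\net(S,\eta/2)$. The derandomized Johnson--Lindenstrauss lemma~\cite{EIO} gives, in polynomial time, a map $J:X\to\R^D$ with $D=O(1+\ln|X|)$ and
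\[
\tfrac12\|x-x'\|_2\le\|J(x)-J(x')\|_2\le\|x-x'\|_2 .
\]
By Kirszbraun's theorem~\cite{Kir}, $J$ extends to a $1$-Lipschitz map on $S$. Then $E=2J/\eta$ and $P=\{(E(x),x):x\in X\}$ satisfy (P1) and (P2).
\end{proof}

For $p>2$, put $q=\max\{2,p/2\}$, so that $1<p/q\le2$. The \emph{Mazur map} $\mu:\R^d\to\R^d$ is the bijection $\mu(u)_j=\operatorname{sign}(u_j)|u_j|^{p/q}$. It sends the $L_p$ unit ball onto the $L_q$ unit ball, and it satisfies the standard estimates
\begin{align}
\|\mu(u)-\mu(u')\|_q&\le2\|u-u'\|_p&&\text{if }\|u\|_p,\|u'\|_p\le1,\label{eq:maz1}\\
\|u-u'\|_p&\le2\|\mu(u)-\mu(u')\|_q^{q/p}&&\text{for all }u,u'.\label{eq:maz2}
\end{align}
For~\eqref{eq:maz1}, H\"older's inequality bounds the $L_q$ norm of the derivative at $u$ in direction $v$ by $(p/q)\|u\|_p^{p/q-1}\|v\|_p$. For~\eqref{eq:maz2}, sum the $q$-th powers of the scalar inequalities $|u_j-u_j'|^{p/q}\le2^{p/q-1}|\mu(u)_j-\mu(u')_j|$.

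The inductive step halves the error of a code. It sends the residual $x-\Psi(E(x))$ into $L_q$ and encodes it there to constant accuracy.

\begin{lemma}\label{lem:code}
There are numbers $C_p=p^{O(\log p)}$, with $C_p\ge p$, such that for every $0<r\le1$ the set $S$ has an $r$-code whose dimension and table satisfy
\[
D,\ \ln|P|\ \le\ C_p\,r^{-2}\ln n .
\]
The table can be built deterministically in time $n^{C_p/r^2}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:base} covers $p=2$. Let $p>2$, and assume the statement for $q=\max\{2,p/2\}$. We show how to turn an $r$-code $(E,\Psi,Z)$, with $r\le2$, dimension $D$ and table $P$, into an $(r/2)$-code.

\emph{Encoding the residual.}
Set $\alpha=1/600$, $\theta=\alpha^{p/2}$ and $X=\net(S,\alpha^2r/2)$. Define
\[
K=\conv\Big\{\mu\Big(\frac{a-b}{2r}\Big):a,b\in X,\ \|a-b\|_p\le2r\Big\}.
\]
This is the convex hull of at most $|X|^2$ points in the $L_q$ unit ball. By induction it has an $\alpha^2$-code $(\hat E,\hat\Psi,\hat Z)$ with respect to $L_q$. The dimension of that code, the logarithm of its table size, and the logarithm of its construction time are all $O(pC_qr^{-2}\ln n)$. Let $\pi$ be the nearest-point map onto $K$ in $L_q$. It is well defined and continuous because the norm is strictly convex.

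For $x\in S$, let $u(x)=(x-\Psi(E(x)))/(2r)$, which has norm at most $1/2$. Choose $a,b\in X$ within $\alpha^2r/2$ of $x$ and $\Psi(E(x))$, respectively. Then $(a-b)/(2r)$ is within $\alpha^2/2$ of $u(x)$ and lies in the unit ball. By~\eqref{eq:maz1}, $\mu(u(x))$ is within $L_q$ distance $\alpha^2$ of $K$. Define
\[
E'(x)=\frac12\Big(\frac{E(x)}{\theta},\ \hat E\big(\pi(\mu(u(x)))\big)\Big),
\qquad
\Phi(z,\hat z)=\Psi(2\theta z)+2r\,\mu^{-1}\big(\hat\Psi(2\hat z)\big).
\]
The map $E'$ is continuous. The point $\hat\Psi(\hat E(\pi(\mu(u(x)))))$ is within $2\alpha^2$ of $\mu(u(x))$. So~\eqref{eq:maz2} and $q/p\ge1/2$ give
\begin{equation}\label{eq:phi1}
\|\Phi(E'(x))-x\|_p\le4r(2\alpha^2)^{q/p}\le8\alpha r .
\end{equation}
If $\|w-w'\|_2=t$, then (C2) for the two codes and~\eqref{eq:maz2} give
\begin{equation}\label{eq:phi2}
\|\Phi(w)-\Phi(w')\|_p\le r(2\theta t)^{2/p}+4r\big(\alpha^2(2t)^{2/q}\big)^{q/p}\le10\alpha r\,t^{2/p}.
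\end{equation}

\emph{Returning to $S$.}
The values of $\Phi$ may lie outside $S$, so we use $\Phi$ only to fill in a table. Let
\[
W=\Big\{\tfrac12(z/\theta,\hat z):z\in Z[\theta],\ \hat z\in\hat Z\Big\}.
\]
Every point $E'(x)$ is within $\sqrt2/2<1$ of $W$. Let $P'\subset W\times X$ contain every pair $(w,x)$ with $\|\Phi(w)-x\|_p\le19\alpha r$, and no pair with $\|\Phi(w)-x\|_p>20\alpha r$. Approximate evaluations of $\Phi$ suffice to compute such a set.

We check the hypotheses of Lemma~\ref{lem:table} with $\eta=40\alpha r$. Condition (P1) follows from~\eqref{eq:phi2} and the triangle inequality. For (P2), given $x^*$, choose $w\in W$ within $1$ of $E'(x^*)$ and $x\in X$ within $\alpha^2r/2$ of $x^*$. By~\eqref{eq:phi1} and~\eqref{eq:phi2},
\[
\|\Phi(w)-x\|_p\le10\alpha r+8\alpha r+\alpha^2r/2\le19\alpha r,
\]
so $(w,x)\in P'$. Since $7\eta\le r/2$, we have obtained an $(r/2)$-code.

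\emph{Size of the construction.}
By~\eqref{eq:grid} and $\ln(7/\theta)=O(p)$, the new dimension $D'$ and table $P'$ satisfy
\[
D'\le D+O(pC_qr^{-2}\ln n),\qquad
\ln|P'|\le\ln|P|+O(pD)+O(pC_qr^{-2}\ln n).
\]
Start from the $2$-code with $D=1$, a one-entry table, and constant encoder and decoder. Halve the error until it is at most the desired value $r$. The increments above are bounded by geometric series. At the end, the dimension is $O(pC_qr^{-2}\ln n)$ and the logarithm of the table size is $O(p^2C_qr^{-2}\ln n)$.

Each step makes one recursive call and tests the pairs in $W\times X$. The bound on the table size was obtained by counting all these pairs, so the logarithm of the total time is also $O(p^2C_qr^{-2}\ln n)$. We can thus take $C_p=O(p^2)\,C_q$. The recursion reaches $2$ within $\lceil\log_2p\rceil$ levels, which gives $C_p=p^{O(\log p)}$.
\end{proof}

\subsection{Approximation algorithm}

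Fix a quasi-concave game and set $r=\eps/9$. For each player, take the $r$-code $(E_i,\Psi_i,Z_i)$ of Lemma~\ref{lem:code}, of dimension $D_i$, and let $X_i=\net(S_i,r)$. Choose $H=O(C_p\kappa^2\ln n)$ that bounds every $D_i$, $\ln|Z_i|$ and $\ln|X_i|$.

For $\bz=(z_1,\dots,z_M)\in\prod_i\R^{D_i}$, write $\Psi(\bz)=(\Psi_i(z_i))_{i\in[M]}$, and define $E(\bx)$ in the same way. Summing the $p$-th powers of (C2) gives
\begin{equation}\label{eq:product}
\|\Psi(\bz)-\Psi(\bz')\|_p\le r\,\|\bz-\bz'\|_2^{2/p}\le r+r\|\bz-\bz'\|_2 .
\end{equation}
The number of players does not appear in this bound. For $i\in[M]$ and $a\in X_i$, let
\[
U_{ia}(\bz)=T_i\big(a,\Psi(\bz)_{-i}\big),\qquad
V_{ia}(\bz)=\inf_{\bz'}\big\{U_{ia}(\bz')+r\|\bz-\bz'\|_2\big\}.
\]
The function $V_{ia}$ is $r$-Lipschitz in the Euclidean norm, and~\eqref{eq:product} implies
\begin{equation}\label{eq:UV}
U_{ia}-r\le V_{ia}\le U_{ia}.
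\end{equation}
Let $\xi=(\xi_1,\dots,\xi_M)$ be a standard Gaussian vector in $\prod_i\R^{D_i}$. For $\sigma\ge0$, put $V^\sigma_{ia}(\bz)=\mathbb E\,V_{ia}(\bz+\sigma\xi)$. This function is also $r$-Lipschitz.

\begin{lemma}\label{lem:fixed}
For every $\sigma\ge0$ there is a point $\bz^*$, with each $z_i^*$ within distance $1$ of $Z_i$, such that $\Psi(\bz)$ is a $7r$-equilibrium whenever
\begin{align}
|V_{ia}(\bz)-V_{ia}^\sigma(\bz^*)|&\le r&&\text{for all }i\in[M],\ a\in X_i,\label{eq:good1}\\
\|z_i-z_i^*\|_2&\le1&&\text{for all }i\in[M].\label{eq:good2}
\end{align}
\end{lemma}

\begin{proof}
For a profile $\bx$, define
\[
\omega_{ia}(\bx)=\Big(V^\sigma_{ia}(E(\bx))-\max_{b\in X_i}V^\sigma_{ib}(E(\bx))+r\Big)_+,
\qquad
B_i(\bx)=\frac{\sum_{a\in X_i}\omega_{ia}(\bx)\,a}{\sum_{a\in X_i}\omega_{ia}(\bx)} .
\]
The denominator is at least $r$, so $(B_1,\dots,B_M)$ is a continuous map from $\prod_iS_i$ to itself. By Brouwer's theorem it has a fixed point $\bx^*$. Set $\bz^*=E(\bx^*)$. By (C3), each $z_i^*$ is within $1$ of $Z_i$.

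Suppose that $\bz$ satisfies~\eqref{eq:good1} and~\eqref{eq:good2}, and let $\bx=\Psi(\bz)$. If $\omega_{ia}(\bx^*)>0$, then for every $b\in X_i$,
\[
U_{ia}(\bz)\ge V^\sigma_{ia}(\bz^*)-r\ge V^\sigma_{ib}(\bz^*)-2r\ge U_{ib}(\bz)-4r,
\]
where we used~\eqref{eq:UV} and~\eqref{eq:good1}. Some $b\in X_i$ is within distance $r$ of a best response to $\bx_{-i}$. So $a$ earns within $5r$ of the best response payoff.

The strategy $x_i^*$ is a convex combination of such points $a$. By quasi-concavity, it also earns within $5r$ of the best response payoff against $\bx_{-i}$. Finally, (C1), (C2) and~\eqref{eq:good2} give $\|x_i-x_i^*\|_p\le2r$. The regret of player $i$ at $\bx$ is therefore at most $7r$.
\end{proof}

We do not need to find $\bz^*$. Let $\nu_i$ be the distribution of a uniform element of $Z_i$ plus an independent uniform point of the Euclidean ball of radius $2$ in $\R^{D_i}$. This distribution does not depend on the utilities.

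\begin{lemma}\label{lem:volume}
If $z_1,\dots,z_M$ are drawn independently from $\nu_1,\dots,\nu_M$, then $\Psi(\bz)$ is a $7r$-equilibrium with probability at least $\frac12(8Me^H)^{-24M}$.
\end{lemma}

\begin{proof}
Let $s=8(H+\ln(8M))$ and apply Lemma~\ref{lem:fixed} with $\sigma=s^{-1/2}$. Let $G$ be the set of points that satisfy~\eqref{eq:good1} and~\eqref{eq:good2}. We first show that $\bz^*+\sigma\xi$ lies in $G$ with probability at least $1/2$.

The Gaussian concentration inequality~\cite[Theorem 5.6]{BLM} states that $\Pr[F(\xi)-\mathbb EF(\xi)\ge t]\le e^{-t^2/2}$ for every $1$-Lipschitz $F$ and $t>0$. Hence~\eqref{eq:good1} fails with probability at most $2Me^He^{-s/2}\le1/4$. Moreover, $\mathbb E\|\xi_i\|_2\le\sqrt{D_i}\le\sqrt s/2$. So~\eqref{eq:good2} fails with probability at most $Me^{-s/8}\le1/8$.

Next we compare densities. The density of $z_i^*+\sigma\xi_i$ is at most $(s/(2\pi))^{D_i/2}$. If $\bz\in G$, then $z_i$ is within $2$ of $Z_i$, so the density of $\nu_i$ at $z_i$ is at least $e^{-H}(8\pi e/D_i)^{-D_i/2}$. Using $\ln(et)\le t$, the ratio of the first density to the second is at most
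\[
e^H\,(4es/D_i)^{D_i/2}\le e^{H+2s}\le e^{3s}.
\]
Multiplying over the players, $G$ has probability at least $\frac12e^{-3sM}$ under $\nu_1\times\dots\times\nu_M$. This is the claimed bound.
\end{proof}

\begin{tcolorbox}[title=Algorithm 2. Sampling algorithm for quasi-concave games]
\begin{enumerate}
\item Set $r=\eps/9$ and build the table of an $r$-code for each $S_i$.
\item Draw $z_i$ from $\nu_i$, independently for each $i\in[M]$.
\item For each $i$, compute a point $x_i\in S_i$ within $r/(2M)$ of $\Psi_i(z_i)$.
\item If $\reg_r(\bx)\le8r$, return $\bx$. Otherwise go back to Step 2.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:main}
Let $C_p=p^{O(\log p)}$ be as in Lemma~\ref{lem:code}. In every quasi-concave $\lambda_p$-Lipschitz game, an $\eps$-equilibrium can be computed
\begin{enumerate}
\item by a randomized algorithm that never errs, in expected time $M^{O(M)}n^{O(C_pM\kappa^2)}$, which is $n^{O(C_pM\kappa^2)}$ when $M\le n$;
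\item by a deterministic algorithm, in time $n^{O(C_p\kappa^2M\log M)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:test}, a profile returned by Algorithm~2 has regret at most $9r=\eps$. Step~3 gives $\|\bx-\Psi(\bz)\|_p\le r/2$. So if $\Psi(\bz)$ is a $7r$-equilibrium, then $\reg(\bx)\le8r$ and the algorithm stops. By Lemma~\ref{lem:volume}, the expected number of rounds is $(Me^H)^{O(M)}$. Step~1 and each round take time $M^{O(1)}n^{O(C_p\kappa^2)}$. This proves the first claim.

For the second claim, replace Step~2 by an enumeration of $\prod_iZ_i[M^{-1/2}]$. By~\eqref{eq:grid}, this set has $e^{O(HM\log M)}$ elements. Take $\bz^*$ from Lemma~\ref{lem:fixed} with $\sigma=0$. One of the enumerated points satisfies $\|z_i-z_i^*\|_2\le M^{-1/2}$ for all $i$, and hence $\|\bz-\bz^*\|_2\le1$. Since every $V_{ia}$ is $r$-Lipschitz, this point satisfies~\eqref{eq:good1} and~\eqref{eq:good2}. It therefore passes the test.
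\end{proof}

\begin{corollary}\label{cor:uniform}
In every quasi-concave $\lambda_p$-Lipschitz game, an $\eps$-equilibrium can be computed deterministically in time $n^{O(M^{1+o(1)}p\kappa^2)}$. The $o(1)$ term depends only on $M$.
\end{corollary}

\begin{proof}
If $p\ge\log_2M$, then $M^{2/p}\le4$ and we use Theorem~\ref{thm:general}. It returns a profile, because a game with compact convex strategy spaces and continuous quasi-concave utilities has an exact equilibrium~\cite{Debreu}. If $p<\log_2M$, then $C_p\log M\le2^{O((\log\log M)^2)}$ and we use Theorem~\ref{thm:main}.
\end{proof}

\section{Query lower bounds}

Both lower bounds use the same strategy space, which is known to the algorithm. It carries a random point that is short but hard to guess. We state the bounds for the worst-case number of queries and success probability $1/2$. By Markov's inequality they also apply, up to a factor of two, to the expected number of queries of an algorithm that never errs.

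\begin{lemma}\label{lem:spread}
Let $k\ge p$ be an integer, let $n\ge64k^2$, and put $b=\sqrt{p/k}$. For some $d\le n^{O(p)}$, there are $n$ points in the $L_p$ unit ball of $\R^d$ whose convex hull $S$ contains $0$ and a unit vector, and a random point $v\in S$ such that
\[
\|v\|_p\le2b\quad\text{always},\qquad
\Pr\big[\|v-x\|_p\le b/10\big]\le n^{-k/4}\quad\text{for every }x\in\R^d .
\]
\end{lemma}

\begin{proof}
Let $h=\lfloor p/2\rfloor$, so that $p/2\le2h\le p\le2h+2\le2p$. Take $(2h+2)$-wise independent uniform signs $\chi_1,\dots,\chi_{n-1}$ on a uniform probability space with $d\le(2n)^{2h+2}$ points. These can be obtained by evaluating a random polynomial of degree at most $2h+1$ over a field of characteristic two. View each $\chi_j$ as a vector in $\R^d$, and let $y_j=d^{-1/p}\chi_j$. The $L_p$ norm of a linear combination of the $y_j$ is the $p$-th moment norm of the same combination of the signs.

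Let $S=\conv\{0,y_1,\dots,y_{n-1}\}$. For a $k$-subset $A$ of $[n-1]$, let $v_A=\frac1k\sum_{j\in A}y_j$. We take $v=v_A$ for a uniformly random $A$. Khintchine's inequality for the moment of order $2h+2$ gives $\|v_A\|_p\le\sqrt{(2h+2)/k}\le2b$.

Suppose that $|A\cap B|\le k/2$. Then $k(v_A-v_B)$ corresponds to a signed sum of $t\ge k$ distinct signs. In its moment of order $2h$, keep only the terms in which $h$ indices appear twice each. The other terms are non-negative, so the moment is at least
\[
\binom th\frac{(2h)!}{2^h}\ge\Big(\frac th\Big)^h\Big(\frac{2h}e\Big)^{2h}2^{-h}=\Big(\frac{2ht}{e^2}\Big)^h .
\]
Hence $\|v_A-v_B\|_p\ge\sqrt{2h/k}\,/e>b/4$.

Consequently, if a ball of radius $b/10$ contains some $v_B$, then every $v_A$ in it has $|A\cap B|>k/2$. By a union bound over the subsets of $B$, this event has probability at most $2^k(k/(n-1))^{k/2}\le(8k/n)^{k/2}\le n^{-k/4}$.
\end{proof}

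\subsection{General Lipschitz games}

We start from a hide-and-seek game with no $\eps$-equilibrium, and reward all players for being near one secret profile.

\begin{theorem}\label{thm:lbgeneral}
There is an absolute constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$ and $n\ge(Mp\kappa^2)^2$. Suppose that a randomized algorithm finds an $\eps$-equilibrium with probability at least $1/2$ in every $\lambda_p$-Lipschitz game that has an exact equilibrium. Then it makes $n^{\Omega(M^{1+2/p}p\kappa^2)}$ queries, even on games with $d\le n^{O(p)}$.
\end{theorem}

\begin{proof}
Let $k=\lfloor10^{-5}pM^{2/p}\kappa^2\rfloor$. For large enough $\kappa_0$ we have $k\ge\max\{p,16\}$ and $9\eps\le1/2$. Give every player the space $S$ of Lemma~\ref{lem:spread}, and let $\bv=(v_1,\dots,v_M)$ consist of independent copies of its random point. Put
\[
\varphi(t)=\tfrac13\min\{t,9\eps\},\qquad g(\bx)=\varphi(\|\bx-\bv\|_p).
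\]
The utilities are
\[
T_1(\bx)=-\varphi(\|x_1-x_2\|_p)-g(\bx),\qquad
T_2(\bx)=\varphi(\|x_1-x_2\|_p)-g(\bx),
\]
and $T_i=-g$ for $i>2$. All of them are $1$-Lipschitz.

A player who moves a distance $t$ away from $\bv$ loses $\varphi(t)$ through $g$ and gains at most $\varphi(t)$ otherwise. So $\bv$ is an exact equilibrium.

Now suppose that $\|\bx-\bv\|_p\ge9\eps$. Then $g(\bx)=3\eps$ is maximal, and no deviation increases $g$. Player~1 gains at least $\varphi(\|x_1-x_2\|_p)$ by copying $x_2$. Since $S$ has diameter at least $1$, player~2 can move to distance at least $1/2$ from $x_1$, which gains at least $3\eps-\varphi(\|x_1-x_2\|_p)$. One of these gains exceeds $\eps$. Thus every $\eps$-equilibrium is at distance less than $9\eps$ from $\bv$.

The choice of $k$ gives $(M/2)^{1/p}\,b/10\ge9\eps$. So $\|\bx-\bv\|_p<9\eps$ requires $\|x_i-v_i\|_p\le b/10$ for at least $M/2$ players. For a fixed $\bx$, this has probability at most $2^Mn^{-kM/8}\le n^{-kM/16}$.

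Run an algorithm with $Q$ queries, answering as though $g$ were the constant $3\eps$. Its queries and output are then independent of $\bv$. Except with probability $(Q+1)n^{-kM/16}$, all of them are at distance at least $9\eps$ from $\bv$. In that case the run coincides with the true run, and the output is not an $\eps$-equilibrium. Hence $Q+1\ge\frac12n^{kM/16}$.
\end{proof}

\subsection{Concave games}

Here we hide the equilibria at the end of a long random path. The map below moves points forwards on the path, backwards a little way off the path, and to a default position elsewhere. This is the pattern of~\cite{HPV}. Shifting along a polygonal path to avoid approximate fixed points is also an idea of Lin and Sternfeld~\cite{LS}.

Let $m=\lfloor M/2\rfloor$, and take $k$, $b$ and $S$ as in Lemma~\ref{lem:spread}, with $k$ larger than a suitable absolute constant. On $(\R^d)^m$ we use the norm $\|x\|_*=\max_i\|x_i\|_p/(2b)$. Put
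\[
\beta=n^{-km/4},\qquad L=\lfloor\beta^{-1/5}\rfloor .
\]
Let $v_1,\dots,v_L\in S^m$ be independent, each made of $m$ independent copies of the random point of the lemma. Then
\begin{equation}\label{eq:smallball}
\|v_j\|_*\le1,\qquad\Pr\big[\|v_j-x\|_*\le1/20\big]\le\beta\quad\text{for every }x .
\end{equation}
Call the sequence \emph{generic} if $\|\sum_jc_jv_j\|_*\ge\max_j|c_j|/40$ whenever at most four of the $c_j$ are non-zero. Define
\[
\Gamma(t)=\sum_{j=1}^L(1-|t-j|)_+\,v_j\qquad(0\le t\le L),
\]
and set $\Gamma(t)=0$ for $t<0$ and $\Gamma(t)=v_L$ for $t>L$. This is the polygonal path through $0,v_1,\dots,v_L$, and it is $2$-Lipschitz.

\begin{lemma}\label{lem:generic}
The sequence is generic with probability $1-O(\beta^{1/5})$. If it is generic, then
\begin{align}
\|\Gamma(t)-\Gamma(t')\|_*&\ge\min\{1,|t-t'|\}/120&&\text{for }t,t'\in[0,L],\label{eq:sep1}\\
\|\Gamma(t)-\theta\,\Gamma(t-1)\|_*&\ge1/120&&\text{for }t\in[2,L],\ \theta\in[0,1].\label{eq:sep2}
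\end{align}
\end{lemma}

\begin{proof}
Scale a violating combination so that a coefficient of largest absolute value equals $1$, and round the others to multiples of $1/120$. The result has norm at most $1/20$. There are $O(L^4)$ rounded combinations. By~\eqref{eq:smallball}, applied after conditioning on the other vectors, each is this short with probability at most $\beta$.

For~\eqref{eq:sep1}, let $t<t'$ and $j=\lceil t'\rceil$, and write $\Gamma(t')-\Gamma(t)=\sum_lc_lv_l$. If $t\ge j-1$, then $c_j=t'-t$. Otherwise $c_j=t'-j+1$ and $c_j+c_{j-1}=\min\{1,j-1-t\}$, so $2c_j+c_{j-1}\ge\min\{1,t'-t\}$. In both cases some coefficient is at least $\min\{1,t'-t\}/3$.

For~\eqref{eq:sep2}, write $t=j+u$ with $2\le j<L$ and $u\in[0,1]$. The coefficient of $v_{j+1}$ is $u$, and that of $v_j$ is at least $1-2u$. One of them is at least $1/3$.
\end{proof}

Let $\rho=10^{-6}$. For $x\in S^m$, let $s(x)=\min\{1,\min_t\|x-\Gamma(t)\|_*/\rho\}$. If $s(x)<1$, define the position of $x$ along the path by
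\[
\tau(x)=\frac{\int_0^Lt\,w_x(t)\,dt}{\int_0^Lw_x(t)\,dt},\qquad w_x(t)=\big(2\rho-\|x-\Gamma(t)\|_*\big)_+ .
\]
If $\Gamma(t_0)$ is a nearest point to $x$, then $w_x(t)\ge\rho-2|t-t_0|$, so the denominator is at least $\rho^2/4$. Since $0\in S$, the following formula defines a map $f:S^m\to S^m$:
\[
f(x)=\begin{cases}
\Gamma\big(\tau(x)+1-4s(x)\big)&\text{if }s(x)\le1/2,\\
(2-2s(x))\,\Gamma\big(\tau(x)-1\big)&\text{if }1/2<s(x)<1,\\
0&\text{if }s(x)=1 .
\end{cases}
\]

\begin{lemma}\label{lem:map}
If the sequence is generic, then $f$ is $\Lambda$-Lipschitz in $\|\cdot\|_*$ for an absolute constant $\Lambda\ge1$. Moreover, every $x$ with $\|f(x)-x\|_*<\rho/10$ is within $2\rho$ of the segment $[v_{L-1},v_L]$.
\end{lemma}

\begin{proof}
Since $\|f\|_*\le1$, and $f=0$ where $s=1$, it suffices to consider $x,x'$ with $\|x-x'\|_*\le\rho$ and $s(x)<1$. If $s(x')=1$, then
\[
\|f(x)-f(x')\|_*\le2(1-s(x))\le2\|x-x'\|_*/\rho .
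\]
Otherwise, let $\Gamma(t_0)$ be nearest to $x$, with $t_0\in[0,L]$. By~\eqref{eq:sep1}, both $w_x$ and $w_{x'}$ vanish when $|t-t_0|>480\rho$. They differ pointwise by at most $\|x-x'\|_*$, and their integrals are at least $\rho^2/4$. Writing $\tau-t_0$ as a weighted average of $t-t_0$ gives $|\tau(x)-\tau(x')|=O(\|x-x'\|_*)$. The first two formulas for $f$ are $O(1)$-Lipschitz in $(\tau,s)$ and agree at $s=1/2$. This proves the first claim.

Whenever $s(x)<1$, the weight $w_x$ vanishes for $|t-t_0|>360\rho$, again by~\eqref{eq:sep1}. Hence
\begin{equation}\label{eq:near}
\|x-\Gamma(\tau(x))\|_*\le721\rho<10^{-3}.
\end{equation}
Suppose that $\|f(x)-x\|_*<\rho/10$. If $f(x)$ is not on the path, then $1/2<s(x)<1$. We also have $\tau(x)>2$, as otherwise $f(x)$ would lie on the segment $[0,v_1]$. Now~\eqref{eq:sep2} gives $\|f(x)-\Gamma(\tau(x))\|_*\ge1/120$, which contradicts~\eqref{eq:near}.

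So $f(x)$ is on the path, and therefore $s(x)<1/10$. If $\tau(x)\le L-1$, then~\eqref{eq:sep1} gives $\|f(x)-\Gamma(\tau(x))\|_*\ge0.6/120$, again contradicting~\eqref{eq:near}. Thus $\tau(x)>L-1$, which means that $w_x(t)>0$ for some $t>L-1$.
\end{proof}

We convert $f$ into a game by the imitation construction used in~\cite{Bab}.

\begin{theorem}\label{thm:lbconcave}
There is an absolute constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$ and $n\ge(p\kappa^2)^2$. Suppose that a randomized algorithm finds an $\eps$-equilibrium with probability at least $1/2$ in every concave $\lambda_p$-Lipschitz game. Then it makes $n^{\Omega(Mp\kappa^2)}$ queries, even on games with $d\le n^{O(p)}$.
\end{theorem}

\begin{proof}
Let $c=(\rho/(40\Lambda))^2$ and $k=\lfloor cp\kappa^2\rfloor$. For large enough $\kappa_0$, the construction above applies. Players $1,\dots,m$ choose the components of $x\in S^m$, and players $m+1,\dots,2m$ choose those of $y\in S^m$. Their utilities are
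\[
T_i=-\frac{\|x_i-f_i(y)\|_p}{2\Lambda},\qquad T_{m+i}=-\frac{\|y_i-x_i\|_p}{2\Lambda}\qquad(i\in[m]).
\]
If $M$ is odd, the last player has utility zero. For a generic sequence, this game is concave and $1$-Lipschitz. Every player can obtain utility zero by deviating, so in an $\eps$-equilibrium
\[
\|y-f(y)\|_*\le\frac{4\Lambda\eps}{2b}\le2\Lambda\sqrt c<\rho/10 .
\]
By Lemma~\ref{lem:map}, $y$ is then within $2\rho$ of the last segment.

Consider an algorithm that is stopped after $Q$ queries, where $2(Q+1)\le L$, and regard its output as query number $Q+1$. Simulate it, answering query $j$ with the map built by the same formulas from $v_1,\dots,v_{2j}$ only. These formulas make sense for every sequence, generic or not. In the simulation, the $y$-part $y^{(j)}$ of query $j$ is independent of $v_{2j-1},\dots,v_L$. Call query $j$ \emph{lucky} if $y^{(j)}$ is within $2\rho$ of a segment $[v_l,v_{l+1}]$ with $2j-1\le l<L$.

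Fix $j$ and $l$. If $y^{(j)}$ is this close to $[v_l,v_{l+1}]$, then it is within $1/40$ of $(1-u)v_l+uv_{l+1}$ for some multiple $u\in[0,1]$ of $1/200$. One of the two coefficients is at least $1/2$. Conditioning on $y^{(j)}$ and on the other endpoint, \eqref{eq:smallball} bounds the probability by $\beta$ for each $u$. So some query is lucky with probability $O(L^2\beta)$.

If query $j$ is not lucky, then the truncated and full paths give the same value of $s$ at $y^{(j)}$. When $s<1$, they also give the same value of $\tau$, and $\tau\le2j-1$. The formula for $f$ then uses $\Gamma$ only at a time at most $2j$, so the simulated answer is correct. Hence, if no query is lucky, the simulation coincides with the true run, and its output is farther than $2\rho$ from the last segment.

By Lemma~\ref{lem:generic}, the probability of success conditioned on a generic sequence is $O(L^2\beta)=O(\beta^{3/5})$. This is below $1/2$ for large $\kappa_0$. A successful algorithm therefore needs $Q+1>L/2$, and $L=n^{\Omega(Mp\kappa^2)}$.
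\end{proof}

\section{Conclusions}

For $\kappa$ above an absolute constant and $n\ge(Mp\kappa^2)^2$, the randomized query complexity of finding an $\eps$-equilibrium in a Lipschitz game with an exact equilibrium is $n^{\Theta(M^{1+2/p}p\kappa^2)}$. For concave and quasi-concave games the exponent is $M\kappa^2$, up to factors depending only on $p$. In both cases the upper bounds hold for running time as well. So the convexity assumption that guarantees an equilibrium also makes one provably easier to approximate when there are many players.

Some gaps remain for concave games. The factor $C_p=p^{O(\log p)}$ exceeds the factor $p$ in the lower bound, and codes with $D$ and $\ln|P|$ of order $pr^{-2}\ln n$ would close this gap. We do not know whether deterministic algorithms need the extra $\log M$ in the exponent, or whether the factor $M^{O(M)}$ can be removed when $M$ is much larger than $n$. Finally, our lower bounds treat the utilities as black boxes. They leave room for faster algorithms for structured classes, such as the penalty and biased games of~\cite{DFS}, which we have not addressed.

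\end{document}
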